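\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumitem}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Es}{\mathbf{S}}
\newcommand{\An}{\mathit{An}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ob}{\trianglelefteq}
\tikzset{
  vtx/.style={circle,draw,inner sep=1.2pt,minimum size=5.5mm,font=\footnotesize},
  dir/.style={-{Stealth[length=2mm]},thin},
  bid/.style={{Stealth[length=2mm]}-{Stealth[length=2mm]},dashed,thin,gray}}

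\title{On unbiased estimation along a trajectory of the ID algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The formulas of the ID algorithm are built from conditional probabilities, each of which
can be estimated without bias by drawing units from the stratum on which it conditions. We ask when a
bounded number of draws, from arbitrary and adaptively chosen strata, gives an unbiased estimator of
the causal effect itself. We answer for positive models with finite state spaces and for identifiable
queries whose live set is one c-component, so that ID follows a single trajectory. First, such an
estimator exists for all state spaces if and only if the graph contains a \emph{truncation set}. The
effect is then one summation over a product of conditional probabilities. Deciding the criterion is
NP-complete. Second, when a polynomial-time part of the criterion fails, two models can agree within
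$\varepsilon$ on every conditional probability while their effects are more than $1-\varepsilon$
apart in total variation. With a single treatment these two cases are exhaustive. With several
treatments they are not: we exhibit an effect that is Lipschitz in the conditional probabilities and
has no truncation set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational data can stand in for an experiment only under causal assumptions, and these are
commonly recorded in an acyclic graph $G$, with directed edges for direct causes and bidirected edges
for hidden ones. An effect $P(\Y\mid\hat\X)$ that is determined by $G$ and the observational
distribution $P$ is called \emph{identifiable} \citep{pearl1995}. Building on \citet{tianpearl2003},
the ID algorithm of \citet{shpitserpearl2006} recognises every such effect and expresses it through
\emph{terms} $P(v\mid C)$, combined by products, summations and ratios. \citet{trajectories} have
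recently located the ratios. They arise only in the \emph{rounds} of a trajectory, the calls that
execute line~6 or~7 after an earlier line~7, and only when the round is \emph{entangled} in the
topological order in use. We ask what these ratios mean for someone who has to estimate the effect
from its terms.

A term is measured by fixing a stratum and examining a prescribed number of its units, as in a
stratified or matched study. Compare the back-door formula with the formula for the \emph{napkin}
graph $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$:
\begin{equation}\label{eq:two}
  \sum_W P(W)\,P(Y\mid X,W),\qquad\qquad
  \frac{\sum_W P(W)\,P(X\mid W,Z)\,P(Y\mid W,Z,X)}{\sum_W P(W)\,P(X\mid W,Z)} .
\end{equation}
Independent estimates of the terms, substituted in the first formula, give an unbiased estimator,
with an error bound that holds however rare the strata are. The argument breaks down for the second.
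This could be a defect of one formula only. An effect has many formulas, and an estimator need not
follow any of them: it may subtract, pool strata, or choose each stratum in the light of earlier
results.

Earlier work removes ratios in particular ways. \citet{trajectories} decide when an order avoids
entanglement, and their Replay theorem cancels a denominator whose summations can be carried out by
the rewritings of \citet{tikkakarvanen2017} and \citet{companion}. These are sufficient conditions
for a formula without quotient. Conditions that are also necessary have been given for prescribed
formulas, among them adjustment \citep{svr2010} and the napkin formula \citep{tikka2026}, and
\citet{freni2026} study the verification of a given formula. Estimators that keep the ratios are
developed for ordinary samples by \citet{bns2022} and \citet{guo2025}. \citet{schulman2016} show that
identification can amplify relative errors in $P$ by a factor that grows rapidly with the graph. Our
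errors are additive errors in conditional probabilities, and our graph is fixed.

Here we consider all estimators that make a bounded number of draws from strata. We assume that $P$
is positive, that state spaces are finite, and that the query is \emph{unbranched}, a condition met
by every branch of line~4. Section~\ref{sec:draws} gives the definitions. Section~\ref{sec:trunc}
gives a graphical condition that is necessary and sufficient for an unbiased estimator to exist for
all state spaces. Section~\ref{sec:unstable} shows that, when the first part of this condition fails,
no number of draws estimates the effect uniformly well, and that for a single treatment this happens
exactly when the trajectory has a round. Section~\ref{sec:cycles} shows that the full condition is
NP-complete and that, with several treatments, uniform estimation can be possible although the
condition fails. The proofs are in Appendix~\ref{app:proofs}.

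\section{Terms and draws}
\label{sec:draws}

Let $\V$ be the vertex set of $G$. A \emph{model} gives a finite state space to every vertex and an
independent latent variable, with any state space, to every bidirected edge. It generates each vertex
from its parents, the latent variables of its edges and private noise. A \emph{cell} is a joint value
of $\V$, the set of cells is $\Omega$, and an \emph{event} is a subset of $\Omega$. We consider only
models in which every cell has positive probability.

For $A\subseteq\V$, let $\An(A)$ be the set of the ancestors of $A$ in $G$, including $A$. Let
$\pa(A)$ be the set of the vertices that have a child in $A$; it may meet $A$, and the vertices of
$A\setminus\pa(A)$ are the \emph{sinks} of $A$. The words \emph{adjacent}, \emph{connected} and
\emph{component} always refer to bidirected edges, so that the components of $A$ are the c-components
of $G[A]$. Let $Q[A]$ be the distribution of $A$ when all other vertices are set by intervention,
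regarded as a function of the cell. Then $Q[\varnothing]=1$, $Q[\V]=P$, every $Q[A]$ is positive, and
\citep{tianpearl2003}
\begin{description}[nosep]
  \item[(Q1)] $Q[A]$ depends only on $A\cup\pa(A)$, and is the product of $Q[T]$ over the components
    $T$ of $A$;
  \item[(Q2)] $\sum_vQ[A]=Q[A\setminus v]$ for every sink $v$ of $A$.
\end{description}

The \emph{live set} $\Es$ of the query consists of $\Y$ and of the vertices with a directed path to
$\Y$ that avoids $\X$. It is the live set at the end of the clean-up in
\citet[Proposition~2.5]{trajectories}. Its sinks lie in $\Y$, the set $\pa(\Es)\setminus\Es$ lies in
$\X$, and
\[
  P(\Y\mid\hat\X)=\sum_{\Es\setminus\Y}Q[\Es].
\]
We call the query \emph{unbranched} when $\Es$ is connected. Line~4 is then not executed, and there is
a single trajectory. Such a query is identifiable exactly when $\Es$ can be reached from $\V$ by
repeatedly deleting a sink or a whole component \citep{tianpearl2003,shpitserpearl2006}.

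\begin{definition}
A \emph{draw} from a nonempty event $E'$ returns a new cell distributed as $P(\,\cdot\mid E')$. An
\emph{estimator} makes a bounded number of draws, from events that it may choose adaptively and at
random, and returns a number with finite expectation. For given state spaces, the effect has an
\emph{unbiased estimator} if, for each value of $\X$ and $\Y$, some estimator has expectation
$P(\Y\mid\hat\X)$ in every model.
\end{definition}

This is the conditional sampling of \citet{chakraborty2016} and \citet{canonne2015}. As with ordinary
samples \citep{halmos1946}, unbiasedness is an algebraic property.

\begin{lemma}\label{lem:poly}
For given state spaces, the effect has an unbiased estimator if and only if each of its values equals,
in all models, a fixed real polynomial in the conditional probabilities $P(E\mid E')$ of events.
\end{lemma}

Every formula made of terms, products and summations is such a polynomial. The class is larger,
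since it allows subtraction, arbitrary events and a different expression for each choice of state
spaces.

\section{Truncation sets}
\label{sec:trunc}

\subsection{Peeling}

A topological order factorises $P$ into terms by removing the vertices from the last to the first.
More freedom is available, because a vertex has to be last only within its own component. We say
that $v\in A$ is \emph{terminal} in $A$ if no other vertex of its component in $A$ is a descendant of
$v$ \emph{in the whole graph} $G$. We write $B\preceq A$, and say that $A$ \emph{peels} to $B$, if $B$
is obtained from $A$ by zero or more deletions, each of a vertex that is terminal in the current set.

\begin{lemma}[Peeling]\label{lem:peel}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
  \item The relation $\preceq$ is transitive. It \emph{restricts}: if $B\preceq A$ and
    $A'\subseteq A$, then $B\cap A'\preceq A'$. It is \emph{local}: for $B\subseteq A$, we have
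    $B\preceq A$ if and only if $B\cap T\preceq T$ for every component $T$ of $A$. Every set peels to
    $\varnothing$ and to each of its components.
  \item A connected set $T$ satisfies $T\preceq\V$ if and only if it is a component of $\An(T)$.
  \item Let $\V$ peel to $B$, let $T_v$ be the component of $v$ just before its deletion, and put
    $C_v=(T_v\cup\pa(T_v))\setminus v$. Then $P/Q[B]=\prod_{v\notin B}P(v\mid C_v)$.
\end{enumerate}
\end{lemma}

For $B\preceq\V$, dividing by $Q[B]$ thus amounts to leaving out some terms. We next ask when
summing the remaining terms gives $Q[\Es]$.

\subsection{The criterion}

For $u\notin B$, let $R_B(u)=\pa(T)$, where $T$ is the component of $u$ in $B\cup\{u\}$. This set
consists of the parents of $u$ and the parents of the components of $B$ adjacent to $u$, and it grows
with $B$.

\begin{definition}\label{def:trunc}
A \emph{truncation set} for an unbranched query is a set $B$ such that
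\begin{enumerate}[label=(\alph*),nosep]
  \item $B\preceq\V$;
  \item $B$ contains $\pa(\Es)\setminus\Es$, and neither meets $\Es$ nor is adjacent to it;
  \item the set $U=\V\setminus(\Es\cup B)$ can be ordered so that every $u\in U$ comes strictly after
    all the vertices of $U\cap R_B(u)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sum}
If $B$ satisfies (b) and (c), and $U'$ is an initial segment of the order in (c), then
\[
  \sum_{U\setminus U'}\frac{P}{Q[B]}=\frac{Q[\Es\cup B\cup U']}{Q[B]} .
\]
For $U'=\varnothing$ the right-hand side is $Q[\Es]$.
\end{lemma}

The two lemmas show that a truncation set gives a formula without quotient. Our main result is that
nothing else gives an unbiased estimator for all state spaces.

\begin{theorem}[Unbiasedness from the graph]\label{thm:main}
For an identifiable unbranched query the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
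  \item For every choice of finite state spaces, the effect has an unbiased estimator.
  \item In all models the effect is given by one formula made of terms, products and summations.
  \item The query has a truncation set $B$.
\end{enumerate}
In that case
\begin{equation}\label{eq:trunc}
  P(\Y\mid\hat\X)=\sum_{\V\setminus(B\cup\Y)}\ \prod_{v\notin B}P(v\mid C_v),
\end{equation}
where the vertices of $B\cap\X$ take the values of the intervention and those of $B\setminus\X$ take
any values.
\end{theorem}

Formula \eqref{eq:trunc} is a truncated factorisation. It has the form of the g-formula of
\citet{robins1986} with treatment set $B$, except that its terms come from a peeling and need not
come from one topological order.

The substance of the theorem is that (i) implies (iii). A polynomial identity valid in all models
extends to tables with entries of either sign that obey (Q1) and (Q2). In the absence of a truncation
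set we build such tables, depending on a parameter $t$, whose conditional probabilities all stay
bounded as $t\to0$. We then find a direction in which the effect changes at a constant rate while
every conditional probability changes at rate $O(t)$, which no polynomial allows. The state spaces
of this construction are very large, and the theorem makes no claim of necessity for small ones.

\begin{figure}[!ht]\centering
\newcommand{\crossgraph}[1]{%
\node[vtx] (h1) at (0,1.3) {$H_1$}; \node[vtx] (z1) at (1.9,1.3) {$Z_1$};
\node[vtx] (x2) at (3.8,1.3) {$X_2$};
\node[vtx] (h2) at (0,-1.3) {$H_2$}; \node[vtx] (z2) at (1.9,-1.3) {$Z_2$};
\node[vtx] (x1) at (3.8,-1.3) {$X_1$}; \node[vtx] (y) at (5.4,0) {$Y$};
\draw[dir] (h1)--(z1); \draw[dir] (z1)--(x2); \draw[dir] (x2)--(y);
\draw[dir] (h2)--(z2); \draw[dir] (z2)--(x1); \draw[dir] (x1)--(y);
\draw[bid] (h1)--(x1); \draw[bid] (h2)--(x2); \draw[bid] (h1)--(y); \draw[bid] (h2)--(y);
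\node[font=\small] at (2.7,-2) {(#1)};}
\begin{tikzpicture}\crossgraph{a}\end{tikzpicture}\hspace{14mm}%
\begin{tikzpicture}\crossgraph{b}\draw[bid] (h1)--(h2);\end{tikzpicture}
\caption{The graphs of Example~\ref{ex:cross}. They differ only in the edge
$H_1\leftrightarrow H_2$.}
\label{fig:cross}
\end{figure}

\begin{example}\label{ex:cross}
On both graphs of Figure~\ref{fig:cross} the query $P(Y\mid\hat X_1,\hat X_2)$ has the trajectory
$3,7,2,6$. Its round is entangled in every order, because the summed vertex $H_1$ is an ancestor of
the retained vertex $X_2$ \citep[Theorem~3.6]{trajectories}. On both graphs the denominator of the
output is $Q[\{X_1,X_2\}]=P(X_1\mid Z_2)\,P(X_2\mid Z_1)$. The set $B=\{X_1,X_2,Z_1,Z_2\}$ satisfies
(b) and (c), so that Lemma~\ref{lem:sum} gives the inverse probability weighted formula
\[
  P(Y\mid\hat X_1,\hat X_2)=\sum_{H_1,H_2}
  \frac{P(\V)}{P(Z_1\mid H_1)\,P(Z_2\mid H_2)\,P(X_1\mid Z_2)\,P(X_2\mid Z_1)} .
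\]
In graph~(a), deleting $Y$ separates $\{H_1,X_1\}$ from $\{H_2,X_2\}$ and makes $H_1$ and $H_2$
terminal. Hence $B$ is a truncation set, and the effect is
\[
  \sum_{H_1,H_2}P(H_1\mid X_1,Z_2)\,P(H_2\mid X_2,Z_1)\,P(Y\mid H_1,H_2,Z_1,Z_2,X_1,X_2).
\]
In graph~(b), neither $H_1$ nor $H_2$ can be deleted while $X_1$ and $X_2$ remain, and both are
adjacent to $Y$. There is no truncation set, and hence no formula without quotient. Thus neither
entanglement nor the need for a summation in a denominator decides our question. It also follows from
the Replay theorem \citep[Theorem~4.1]{trajectories} that, in graph~(b), its rewritings cannot remove
the summations of the denominator, although that denominator equals a product of terms.
\end{example}

\section{Instability}
\label{sec:unstable}

Conditions (a) and (b) can be tested greedily. Starting from $\V$, delete terminal vertices outside
$\pa(\Es)\setminus\Es$ for as long as possible, and call the result $B_0$. This is the smallest set
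that contains $\pa(\Es)\setminus\Es$ and satisfies (a). Indeed, for any such set $B$, restriction
gives $B\cap B_0\preceq B_0$, and this peeling can delete nothing. Some set therefore satisfies (a)
and (b) if and only if $B_0$ does. When $B_0$ does not, much more than unbiasedness is lost, and small
state spaces suffice to show it.

\begin{theorem}[Instability]\label{thm:unstable}
Consider an identifiable unbranched query for which $B_0$ meets $\Es$ or is adjacent to it. For every
$\varepsilon>0$ there are two models on the same state spaces, which have at most four values each and
do not depend on $\varepsilon$, such that
\[
  \bigl|P(E\mid E')-\tilde P(E\mid E')\bigr|<\varepsilon
  \qquad\text{for all events $E$ and $E'\neq\varnothing$,}
\]
while for some value of $\X$ the distributions $P(\Y\mid\hat\X)$ and $\tilde P(\Y\mid\hat\X)$ are more
than $1-\varepsilon$ apart in total variation.
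\end{theorem}

The results of $n$ draws differ by at most $n\varepsilon$ in total variation between the two models.
No number of draws therefore estimates the effect with uniformly small error, although the effect is
identifiable and rare strata cost no more than common ones. The proof uses the fact that conditional
probabilities reveal which of two very unequal cells is the rarer, but hardly reveal by how much. The
theorem applies to the napkin, to Figure~\ref{fig:cross}(b), and to graph~(b) of Example~3.5 of
\citet{trajectories}. For one treatment it is the only alternative to \eqref{eq:trunc}, and the
trajectory tells which case holds.

\begin{corollary}[Single treatment]\label{cor:single}
Consider an identifiable unbranched query with $|\X|=1$. If its trajectory has no round, the query has
a truncation set. If it has a round, the conclusion of Theorem~\ref{thm:unstable} holds.
\end{corollary}

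\section{Cycles}
\label{sec:cycles}

With several treatments, $B_0$ may satisfy (a) and (b) while the precedences required by (c) form a
cycle. The cycle may be broken by adding one of its vertices to $B$, but two such additions can
conflict with (a), as $X_1$ and $X_2$ do in Figure~\ref{fig:cross}(b). Choices and conflicts of this
kind encode satisfiability.

Let $\varphi$ be a conjunction of clauses, none of which mentions a variable twice. The graph
$G_\varphi$ has a vertex $Y$ and a vertex for each occurrence of a literal. A clause with occurrences
$L_1,\dots,L_r$ receives four new vertices $H,H',X,X'$ and the edges
\[
  H\to L_1\to\dots\to L_r\to X\to Y,\qquad H'\to X'\to Y,\qquad
  X'\leftrightarrow H\leftrightarrow Y\leftrightarrow H'\leftrightarrow X .
\]
Each unordered pair $L,L'$ of occurrences of opposite literals receives four new vertices
$K,K',Z,Z'$ and the edges
\[
  K\to Z\to L',\qquad K'\to Z'\to L,\qquad
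  L\leftrightarrow K\leftrightarrow K'\leftrightarrow L',\qquad
  K\leftrightarrow Y\leftrightarrow K' .
\]
The query is the effect on $Y$ of all the other vertices.

\begin{theorem}\label{thm:np}
This query is identifiable, and it has a truncation set if and only if $\varphi$ is satisfiable.
Deciding whether an identifiable unbranched query satisfies the conditions of Theorem~\ref{thm:main}
is therefore NP-complete, even for a single outcome.
\end{theorem}

A variant of the construction shows that Theorem~\ref{thm:unstable} does not extend to every query
without a truncation set. Take $\varphi=(a_1\vee b)\wedge(a_2\vee\neg b)$, and write $L_i,M_i$ for the
two occurrences of clause $i$, in this order. For $i=1,2$ add to $G_\varphi$ two vertices $K_i,Z_i$
with the edges $K_i\to Z_i\to L_i$ and $L_i\leftrightarrow K_i\leftrightarrow Y$.

\begin{proposition}\label{prop:lip}
In this graph the effect on $Y$ of all the other vertices is identifiable and has no truncation set.
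Nevertheless, if the terms of two models on the same state spaces differ by at most $\eta$, then each
value of the effect differs by at most $3\,|\V|\,|\Omega|\,\eta$.
\end{proposition}

One may therefore estimate the terms with $n$ draws per stratum, choose a model that fits them within
$1/n$ of the best possible, and report its effect. For fixed state spaces the expected error is
$O(n^{-1/2})$, uniformly over the models. Yet for suitable state spaces no estimator is unbiased.

\section{Conclusion}

We asked when the effect computed along a trajectory can be estimated without bias from boundedly
many draws. For this to be possible in all state spaces, the effect must be a truncated factorisation
(Theorem~\ref{thm:main}); subtraction, arbitrary strata and adaptive choices add nothing. When the
greedy part of the criterion fails, the ratios of ID express a real instability of the effect as a
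function of the conditional probabilities (Theorem~\ref{thm:unstable}). For a single treatment,
every round has this consequence (Corollary~\ref{cor:single}).

Two questions are not settled here. The first concerns queries that execute line~4. A truncation set
for each branch gives an unbiased estimator, but this is not necessary: on the napkin graph,
$P(X,Y\mid\hat Z)$ is the numerator in \eqref{eq:two}, while its branch for $Y$ is the whole ratio.
The second concerns the queries for which $B_0$ satisfies (b) and no truncation set exists.
Proposition~\ref{prop:lip} shows that some of them can be estimated uniformly, and we have not
characterised those that can.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
An estimator has finitely many possible records $(E_1,x_1,\dots,E_k,x_k)$ of events chosen and cells
received. The probability of a record is $\prod_jP(x_j\mid E_j)$ times a number that does not depend
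on $P$. The expected output given the record does not depend on $P$ either, so that the expectation is
a polynomial. Conversely, a monomial $\prod_jP(E_j\mid E_j')$ is the expectation of the product of the
indicators of $E_j$ in separate draws from the $E_j'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
(i) Transitivity is immediate. A vertex terminal in a set is terminal in every subset that contains
it, because its component can only shrink. Keeping only the deletions that lie in $A'$ therefore gives
restriction. Locality holds because being terminal depends only on the component. The last vertex of
a set in a topological order is terminal, so that every set peels to $\varnothing$, and by locality to
each of its components.

(ii) Deleting the vertices outside $\An(T)$ in reverse topological order gives $\An(T)\preceq\V$, so
that $\V$ peels to every component of $\An(T)$. Conversely, a vertex of $\An(T)\setminus T$ adjacent to
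$T$ is terminal in no set that contains $T$. If $T\preceq\V$, there is no such vertex.

(iii) Let $A$ be the set from which $v$ is deleted, and $T=T_v$. Then $T\preceq A\preceq\V$, so that
$T$ is a component of $\An(T)$, and $v$ is a sink of $\An(T)$. By (Q2), $Q[\An(T)]$ and
$Q[\An(T)\setminus v]$ are marginals of $P$. By (Q1),
\[
  \frac{Q[A]}{Q[A\setminus v]}=\frac{Q[T]}{Q[T\setminus v]}
  =\frac{Q[\An(T)]}{Q[\An(T)\setminus v]}=P(v\mid\An(T)\setminus v).
\]
The second ratio involves only $v$ and $C_v$, so that the conditional equals $P(v\mid C_v)$.
Multiplying over the deletions proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The identity holds for $U'=U$. Suppose that it holds for a nonempty $U'$, with last vertex $u$, and
put $A=\Es\cup B\cup U'$. Let $B'$ be the union of the components of $B$ that contain a child of $u$.
No $u'\in U'$ is adjacent to $B'$, since otherwise $u\in R_B(u')$ would strictly precede $u'$. By (b),
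$B'$ is then a union of components of $A$, and
$Q[A]/Q[B]=Q[A\setminus B']/Q[B\setminus B']$. The vertex $u$ has no child in $\Es$ by (b), none in
$U'$ by (c), and none in $B\setminus B'$. It is thus a sink of $A\setminus B'$ and does not occur in
the last denominator. By (Q2) and (Q1), summing over $u$ gives $Q[A\setminus u]/Q[B]$, which is the
identity for $U'\setminus u$. Finally, $Q[\Es\cup B]=Q[\Es]\,Q[B]$ by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:peel} and~\ref{lem:sum} show that (iii) implies \eqref{eq:trunc}, hence (ii), and (ii)
implies (i) by Lemma~\ref{lem:poly}. Suppose now that (i) holds and that there is no truncation set.
We reach a contradiction in six steps.

\medskip\noindent\emph{Step 1: signed tables.} Fix state spaces. For each nonempty connected set $T$,
let $f_T$ be a real function of the values of $T\cup\pa(T)$ whose sum over each sink of $T$ is zero.
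For each vertex $u$ and set $R\supseteq\pa(u)$, let $\kappa_{u,R}$ be a real function of the values of
$u$ and $R$, whose sum over $u$ is one if $u\notin R$. These parameters range over a real affine space.
Define
\begin{equation}\label{eq:family}
  Q[A]=\sum_{B\subseteq A}\ \prod_{T\text{ component of }B}f_T\
  \prod_{u\in A\setminus B}\kappa_{u,R_B(u)},\qquad P=Q[\V].
\end{equation}
The use of one free table per connected set is modelled on the parameterisation of \citet{er2019}.
Signed probabilities in causal networks are also studied by \citet{becsi2026}.

The tables \eqref{eq:family} satisfy (Q1), because $R_B(u)=R_{B\cap T}(u)\subseteq\pa(T)$ when $u$
lies in the component $T$ of $A$. For (Q2), note that a sink $v$ of $A$ occurs in only one factor of
each summand. Summing over $v$ annihilates the summands with $v\in B$ and removes the factor of $v$
from the others.

We use the main result of \citet{evans2018}: for finite observed state spaces and unrestricted latent
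ones, the set of observational distributions generated by $G$ has the same Zariski closure as the
nested Markov model of $G$. The latter is defined recursively, by factorisation into kernels over
components and by summation over sinks \citep[Definition~3.1]{evans2018}. It therefore contains
$Q[\V]$ for every family of positive tables that satisfies (Q1) and (Q2).

In any such positive family, $Q[\Es]$ is one and the same rational function of $P$, defined at every
positive $P$. Indeed, $\Es$ is reached from $\V$ by deleting sinks and components. A sink is removed
by (Q2), and a component $T$ of $A$ is removed by dividing by
$Q[T]=\prod_{v\in T}Q[A_{\le v}]/Q[A_{<v}]$. Here $A_{\le v}$ and $A_{<v}$ are initial segments of $A$
in a topological order, whose tables are sums of $Q[A]$.

By (i) and Lemma~\ref{lem:poly}, for given values of $\X$ and $\Y$ there is a polynomial $\Phi$ with
\begin{equation}\label{eq:identity}
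  \sum_{\Es\setminus\Y}Q[\Es]=\Phi\Bigl(\frac{P(E)}{P(E')}:\ \varnothing\neq E\subseteq E'\Bigr)
\end{equation}
in all models, where $P(E)=\sum_{x\in E}P(x)$. Write both sides as rational functions of $P$, clear
denominators, and multiply by $\prod_xP(x)$. The result is a polynomial identity valid for all
distributions generated by $G$, positive or not. By Evans's theorem, \eqref{eq:identity} then holds for
every positive family. The tables \eqref{eq:family} are positive on a neighbourhood of the point at
which all $f_T$ vanish and all $\kappa_{u,R}$ are uniform. Both sides of \eqref{eq:identity} are
rational in the parameters, so that it holds at \emph{all} parameters for which no $P(E')$ vanishes.

\medskip\noindent\emph{Step 2: the state spaces.} Let $\Gamma$ be the set of the sequences of two or
more distinct vertices. We read each sequence cyclically, so that its last vertex precedes its first.
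A value of $v$ is a pair $(d_v,s_v)$, consisting of a \emph{label} $d_v\in\{0,1\}^\Gamma\cup\{*\}$ and
a \emph{spare bit} $s_v\in\{0,1\}$. At a cell $x$, we say that $u$ \emph{obeys} a set $R$ if
$u\notin R$, $d_u\neq*$, and
\[
  d_u(\gamma)=d_p(\gamma)+\ind[u\text{ is the first vertex of }\gamma]\pmod 2
\]
for every $\gamma\in\Gamma$ through $u$ in which the predecessor $p$ of $u$ lies in $R$ and has
$d_p\neq*$. This depends only on the labels of $u$ and $R$, and it has three properties.
\begin{description}[nosep]
  \item[(O1)] A vertex that obeys $R$ obeys every subset of $R$.
  \item[(O2)] If $u\notin R$, then for all labels on $R$ some label of $u$ makes it obey $R$.
  \item[(O3)] There is no cyclic sequence of distinct vertices, each of which obeys a set containing
    its predecessor.
\end{description}
Property (O2) holds because each $\gamma$ imposes at most one equation on $d_u$. For (O3), length one
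is excluded by $u\notin R$, and adding the equations along a longer sequence $\gamma$ gives $0=1$.
Digraphs with properties like (O2) and (O3) were constructed by \citet{anbalagan2015}.

Write $B\ob_xA$ if $B\subseteq A$ and every $u\in A\setminus B$ obeys $R_B(u)$ at $x$. Since $R_B(u)$
grows with $B$, (O1) shows that $\ob_x$ is transitive and restricts, in the sense of
Lemma~\ref{lem:peel}(i). It is also local, and it depends only on the labels of $A\cup\pa(A)$.

\medskip\noindent\emph{Step 3: cores and ranks.} Fix a cell $x$. The relation ``$B\preceq A$ and
$B\ob_xA$'' is reflexive, transitive and local, and it restricts. The sets $B$ so related to $A$ are
therefore closed under intersection. We call the smallest the \emph{core} $A^\circ$ of $A$; it is the
union of the cores of the components of $A$. If $B$ is so related to $A$, then
$A^\circ\subseteq B^\circ$ by transitivity and $B^\circ\subseteq A^\circ$ by restriction, so that
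$B^\circ=A^\circ$. For an arbitrary $B\subseteq A$, the set $B\cap A^\circ$ is so related to $B$.
Hence
\begin{equation}\label{eq:core}
  B^\circ=(B\cap A^\circ)^\circ\quad\text{if }B\subseteq A,\qquad\qquad
  B^\circ=A^\circ\quad\text{if }A^\circ\subseteq B\subseteq A.
\end{equation}

Call a set \emph{regular} if $\V$ peels to each of its components. By Lemma~\ref{lem:peel}(i), $\V$ is
regular, a regular set peels only to regular sets, and the intersection of two regular sets is
regular. We claim that the regular sets can be given \emph{ranks} $w_x(A)$, additive over components
and depending only on the labels of $A\cup\pa(A)$, such that for regular $B\subseteq A$
\begin{equation}\label{eq:rank}
\begin{gathered}
  B\preceq A\ \Longrightarrow\ w_x(B)\le w_x(A),\qquad
  B\ob_xA\ \Longrightarrow\ w_x(B)\ge w_x(A),\\
  \text{with equality, in either case, if and only if }A^\circ\subseteq B.
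\end{gathered}
\end{equation}
In particular $w_x(A)=w_x(A^\circ)$. We argue by induction on $|A|$, starting from
$w_x(\varnothing)=0$. The case $B=A$ is trivial, and for a disconnected $A$ the claim follows from
additivity and locality. Let $A$ be connected.

If $A^\circ\neq A$, put $w_x(A)=w_x(A^\circ)$. For a regular $B\subsetneq A$, \eqref{eq:core} and the
induction hypothesis give $w_x(B)=w_x(B\cap A^\circ)$. Either relation between $B$ and $A$ restricts
to the same relation between $B\cap A^\circ$ and $A^\circ$. Since $A^\circ$ is its own core,
\eqref{eq:rank} for $A^\circ$ gives \eqref{eq:rank} for $A$.

If $A^\circ=A$, consider regular proper subsets $C\preceq A$ and $B\ob_xA$. Restriction gives
$B\cap C\ob_xC$ and $B\cap C\preceq B$, so that
\[
  w_x(C)\le w_x(B\cap C)\le w_x(B).
\]
If both were equalities, $B\cap C$ would contain $C^\circ$ and $B^\circ$, and \eqref{eq:core} would
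give $C^\circ=(B\cap C)^\circ=B^\circ$. This proper subset of $A$ would satisfy
$C^\circ\preceq C\preceq A$ and $B^\circ\ob_xB\ob_xA$, contradicting $A^\circ=A$. Thus every such
$w_x(C)$ is smaller than every such $w_x(B)$. Let $w_x(A)$ be the midpoint between the largest
$w_x(C)$ and the smallest $w_x(B)$, or the largest $w_x(C)$ plus one if there is no such $B$. This
proves the claim.

After multiplying all ranks, for all cells, by a common denominator, we may take them to be integers.
Since $\varnothing\preceq A$, they are nonnegative, and $w_x(A)>0$ when $A^\circ\neq\varnothing$. For a
nonempty event $E$ put $w(E)=\min_{x\in E}w_x(\V)$.

\medskip\noindent\emph{Step 4: tables that follow the ranks.} Let $t$ be an indeterminate. We call
the following parameters \emph{admissible}. If $\V$ does not peel to $T$, then $f_T=0$. Otherwise
$f_T(x)$ is a real polynomial in $t$, divisible by $t^{w_x(T)}$ and of degree at most the largest
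rank, and $f_T$ satisfies the conditions of Step~1. Further,
\[
  \kappa_{u,R}(x)=\frac{\ind[u\text{ obeys }R\text{ at }x]}{n_{u,R}(x)}\ \rho_u(s_u\mid s_{\pa(u)})
  \quad\text{if }u\notin R,\qquad \kappa_{u,R}=0\quad\text{if }u\in R.
\]
Here $n_{u,R}(x)$ is the number of labels of $u$ that make it obey $R$, which is positive by (O2), and
$\rho_u$ is a real table that sums to one over $s_u$. The admissible pairs $(f,\rho)$ form a
finite-dimensional real affine space.

A nonzero summand of $P(x)$ in \eqref{eq:family} has $B$ regular and $B\ob_x\V$, and it is divisible
by $t^{w_x(B)}$. By \eqref{eq:rank}, $P(x)$ is divisible by $t^{w_x(\V)}$, and so $P(E)$ is divisible
by $t^{w(E)}$.

\medskip\noindent\emph{Step 5: no event cancels.} We show that for some admissible parameters the
coefficient of $t^{w(E)}$ in $P(E)$ is nonzero for every nonempty $E$. Each coefficient is a polynomial
in $(f,\rho)$ and there are finitely many events, so that it suffices to find parameters for one $E$
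at a time.

Choose $z\in E$ with $w_z(\V)=w(E)$, and let $C$ be the core of $\V$ at $z$. Each component $T$ of $C$
is regular and is its own core at $z$. The ranks $w_z(T)$ are positive and add up to $w(E)$. Let
$\Lambda\subseteq C$ be the set of the sinks of $\An(C)$, and choose a child $c(p)\in\An(C)$ for every
$p\in\An(C)\setminus\Lambda$. With $\sigma_v(x)=s_v(x)+s_v(z)$, define for $u\in\An(C)$
\[
  e_u(x)=\ind[u\notin\Lambda]\,\sigma_u(x)+\sum_{p:\,c(p)=u}\sigma_p(x)\pmod 2 .
\]
Every $\sigma_p$ with $p\in\An(C)\setminus\Lambda$ occurs in exactly two of these, so that
$\sum_{u\in\An(C)}e_u=0$. Passing parities along a forest in this way is the device of the hedge
construction of \citet{shpitserpearl2006}.

Let $T$ be a component of $C$ and $v\in T\cap\Lambda$. By (O2) there is a label $d_v'$ with which $v$
obeys $\pa(T)$, given the labels of $z$ on $\pa(T)$. It differs from $d_v(z)$, since otherwise both
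$T\setminus v\preceq T$ and $T\setminus v\ob_zT$ would hold. Put
\[
  f_T(x)=t^{w_z(T)}\prod_{u\in T}(-1)^{e_u(x)}
  \prod_{v\in(T\cup\pa(T))\setminus\Lambda}\ind[d_v=d_v(z)]
  \prod_{v\in T\cap\Lambda}\bigl(\ind[d_v=d_v(z)]-\ind[d_v=d_v']\bigr),
\]
and let $f$ vanish on all other connected sets. Put $\rho_u=\ind[e_u=0]$ for
$u\in\An(C)\setminus C$, and $\rho_u=1/2$ for all other $u$.

These parameters are admissible. The sum of $f_T$ over a sink $v$ of $T$ vanishes through the last
product if $v\in\Lambda$. Otherwise it vanishes through the sign, in which $s_v$ occurs exactly once
because $c(v)\notin T$. For divisibility, let $f_T(x)\neq0$, and let $J$ be the set of the
$v\in T\cap\Lambda$ that have the label $d_v'$ at $x$. The labels of $x$ and $z$ agree on
$(T\setminus J)\cup\pa(T)$. Moreover $T\setminus J\preceq T$ and $T\setminus J\ob_xT$. By
\eqref{eq:rank},
\begin{equation}\label{eq:drop}
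  w_x(T)=w_x(T\setminus J)=w_z(T\setminus J)\le w_z(T),
  \qquad\text{with equality only if }J=\varnothing .
\end{equation}

Since the ranks $w_z(T)$ are positive, only the summand $B=C$ of \eqref{eq:family} contributes to the
coefficient of $t^{w(E)}$ in $P(x)$. Suppose that it is nonzero for some $x\in E$. Then $C\ob_x\V$,
and \eqref{eq:rank} and \eqref{eq:drop} give
\[
  w(E)\le w_x(\V)\le w_x(C)\le w_z(C)=w(E).
\]
Hence $J$ is empty for every $T$, and the sign of the summand is $\prod_{u\in C}(-1)^{e_u(x)}$. The
tables $\rho_u$ force $e_u(x)=0$ on $\An(C)\setminus C$, and the $e_u$ add up to zero, so that this
sign is positive. Every cell of $E$ thus contributes a nonnegative amount, and $z$ contributes a
positive one. This completes the step, and we fix admissible parameters that work for all $E$.

\medskip\noindent\emph{Step 6: the perturbation.} Give the label $d^0_v=*$ to the vertices of
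$\pa(\Es)\setminus\Es$. Going through $\Es$ in topological order, use (O2) to give each $v\in\Es$ a
label $d^0_v$ with which it obeys $\pa(v)$. Put
\[
  \delta(x)=\prod_{v\in\Es\cup\pa(\Es)}\ind[d_v=d_v^0]\ \prod_{v\in\Y}(-1)^{s_v}.
\]
The sinks of the connected set $\Es$ lie in $\Y$, so that replacing $f_\Es$ by
$f_\Es+\lambda\delta$ preserves the conditions of Step~1. It changes $Q[\Es]$ by $\lambda\delta$, and
it changes $P$ into $P+\lambda P'$ for some table $P'$.

We claim that $t^{w_x(\V)+1}$ divides $P'(x)$. A nonzero summand of $P'(x)$ is indexed by a disjoint
union $\Es\cup B$, with $B$ regular and not adjacent to $\Es$, and is divisible by $t^{w_x(B)}$. For
such a summand, every $u\notin\Es\cup B$ obeys $R_{\Es\cup B}(u)\supseteq R_B(u)$. Since
$\delta(x)\neq0$, every $v\in\Es$ obeys $\pa(v)=R_B(v)$. Therefore $B\ob_x\V$, and by \eqref{eq:rank}
we have $w_x(B)>w_x(\V)$ unless $B$ contains the core $C$ of $\V$ at $x$.

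If it did, $C$ would be a truncation set. It satisfies (a) by definition, and as a subset of $B$ it
neither meets $\Es$ nor is adjacent to it. Every $u\notin C$ obeys $R_C(u)$. The vertices of
$\pa(\Es)\setminus\Es$ have the label $*$ and obey nothing, so that they lie in $C$, which gives (b).
By (O3) the precedences required in (c) contain no cycle, which gives (c). As there is no truncation
set, the claim follows.

For $E\subseteq E'$ we have $w(E)\ge w(E')$. By Steps 4 and~5, $P(E)/P(E')$ is therefore bounded as
$t\to0$. By the claim, its derivative in $\lambda$ at $\lambda=0$ is
\[
  \frac{P'(E)\,P(E')-P(E)\,P'(E')}{P(E')^2}=O(t).
\]
Take the value of the effect at which $\Y$ and $\pa(\Es)\setminus\Es$ have the labels $d^0$ and spare
bits zero. Identity \eqref{eq:identity} holds for every small real $t\neq0$ and all $\lambda$ near
zero. By the chain rule, the derivative of its right-hand side at $\lambda=0$ is $O(t)$. The
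derivative of its left-hand side is $\sum_{\Es\setminus\Y}\delta=2^{|\Es\setminus\Y|}$. This is the
desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $T$ be a component of $B_0$ that meets $\Es$ or is adjacent to it, and choose $h\in T$ and
$h'\in\Es$ that are equal or adjacent. Let $\Lambda$ be the set of the sinks of $\An(T)$. They are the
terminal vertices of $T$, so that $\Lambda\subseteq\pa(\Es)\setminus\Es$ by the construction of $B_0$.
Fix $\alpha,\eta,t\in(0,1)$ and put $N=2|\V|$. Bits are added modulo two.

\emph{Latent variables.} A bit $\theta$, equal to one with probability $\alpha$, is known to $h$ and
$h'$. Place an independent fair bit on each edge of a bidirected spanning tree of $T$. For $v\in T$,
let $a_v$ be the sum of these bits at $v$, plus $\theta$ if $v=h$. Given $\theta$, the vector $(a_v)$
is uniform among the vectors with sum $\theta$, so that every proper subvector is uniform and
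independent of $\theta$. Define $(b_v)_{v\in\Es}$ in the same way, from $h'$ and from new bits on a
spanning tree of $\Es$.

\emph{Observed variables.} Each $p\in\An(T)\setminus\Lambda$ chooses a child $c(p)\in\An(T)$ and
displays a bit $m_p$. For $v\in\An(T)$, let $i_v\in\{0,1\}$ be the sum of the $m_p$ with $c(p)=v$.
\begin{itemize}[nosep]
  \item For $v\in T\setminus\Lambda$, we set $m_v=i_v+a_v$.
  \item For $v\in\An(T)\setminus T$, we set $m_v=i_v$, except for an \emph{error} of probability $t$.
  \item Each $v\in\Lambda$ displays a \emph{flag}, which is raised with probability $t^{N+i_v}$ if
    $a_v=0$ and is never raised if $a_v=1$.
\end{itemize}
Each $p\in\Es\setminus\Y$ also chooses a child $c'(p)\in\Es$, and every $v\in\Es$ displays a further
bit $y_v=b_v+\xi_v+\sum_{p:\,c'(p)=v}y_p$. The private noise $\xi_v$ is fair if some parent of $v$ in
$\Lambda$ has its flag down, and otherwise equals one with probability $\eta$. The remaining vertices
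are independent fair bits. No vertex displays more than two bits.

\emph{Conditional probabilities.} A cell $x$ determines the number $k$ of errors, the $a_v$ for
$v\in T\setminus\Lambda$, and the sums $b_v+\xi_v$. It also forces $a_v=0$ at every raised flag. Define
the integer
\[
  \nu(x)=k+\sum_{v\in\Lambda\text{ with a raised flag}}(N+i_v).
\]
A flag is down with probability $1-O(t)$, whatever the value of $a_v$. Hence
$P(x)=t^{\nu(x)}\bigl(q_\alpha(x)+O(t)\bigr)$, where $q_\alpha(x)$ is the probability of the values
just listed for the $a_v$ and the $b_v+\xi_v$, with the laws of the $\xi_v$ set by the flags of $x$.
All flags are raised exactly when $\nu(x)\ge N|\Lambda|$, because
$k+\sum_{v\in\Lambda}i_v\le|\V|<N$.

If some flag is down, only a proper subvector of $(a_v)$ is prescribed. Some $\xi_v$ is then fair, so
that $(b_v+\xi_v)$ is uniform and independent of $\theta$ and $(a_v)$. Thus $q_\alpha(x)$ is positive
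and does not depend on $\alpha$. If all flags are raised, the whole of $(a_v)$ is prescribed, and
adding the equations for the $m_v$ gives
\[
  \theta=\sum_{v\in T\setminus\Lambda}a_v=k+\sum_{v\in\Lambda}i_v=\nu(x)\pmod 2 .
\]
Then $q_\alpha(x)$ is a positive number independent of $\alpha$, multiplied by $\alpha$ if $\nu(x)$ is
odd and by $1-\alpha$ if it is even. In both cases $\alpha$ enters only through a positive factor
determined by $\nu(x)$, and the model is positive for small $t$. As $t\to0$, the distribution
$P(\,\cdot\mid E')$ concentrates on the cells of $E'$ with the least $\nu$, where this factor cancels.
Its limit therefore does not depend on $\alpha$.

\emph{The effect.} Under an intervention on $\X\supseteq\Lambda$ that raises all flags,
$\sum_{v\in\Y}y_v=\theta+\sum_{v\in\Es}\xi_v$, which equals $\theta$ with probability at least
$1-|\Es|\eta$. The effects for $\alpha=\eta$ and $\alpha=1-\eta$ are thus at least $1-2(|\Es|+1)\eta$
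apart. It remains to choose first $\eta$ and then $t$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $\X=\{X\}$. If $X\notin\An(\Y)$, the trajectory is $2,1$ and $\varnothing$ is a truncation set.
Otherwise $\pa(\Es)\setminus\Es=\{X\}$ and $\An(\Y)=\Es\cup\An(X)$. Let $T$ be the component of $X$ in
$\An(X)$. By Lemma~\ref{lem:peel}(ii), $T\preceq\V$. The component $T'$ of $X$ in $B_0$ is a component
of $\An(T')\supseteq\An(X)$, so that it contains $T$. Hence $B_0=T$.

Let $\Es^+$ be the component of $\An(\Y)$ that contains $\Es$. It contains $X$ if and only if $T$ meets
$\Es$ or is adjacent to it. If $X\in\Es^+$, then Theorem~\ref{thm:unstable} applies. In this case $X$,
being a parent of $\Es$, survives the first line~7 and the following line~2, so that there is a round.
If $X\notin\Es^+$, the clean-up is followed by line~6 or by the lines $7,2,1$, and there is no round.
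The set $T$ then satisfies (a) and (b). For (c), take a topological order that lists $\An(X)$ first.
This works because the vertices outside $T$ that are adjacent to it lie outside $\An(X)$, whereas
$\pa(T)\subseteq\An(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Here $\Es=\{Y\}$. Delete in turn all $Z,Z'$ as components, all $K,K'$ as sinks, the occurrences as
components, all $H$ as sinks, all $X'$ as components, all $H'$ as sinks and all $X$ as components.
This leaves $\{Y\}$, so that the query is identifiable.

Let $B$ be a truncation set. By (b) it contains all $X,X'$ and no $H,H',K,K'$. If it contained no
occurrence of some clause, (c) would require $H<L_1<\dots<L_r<H'<H$, because $L_r\in R_B(H')$ and
$H'\in R_B(H)$. If it contained opposite occurrences $L,L'$, the first of $K,K'$ to be deleted would
have a descendant in its component, against (a). The literals with an occurrence in $B$ are thus
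consistent and meet every clause, and $\varphi$ is satisfiable.

Conversely, given a satisfying assignment, let $B$ consist of all $X,X',Z,Z'$ and the true
occurrences. It satisfies (b). For (a), delete $Y$, and then all $H$ and $H'$, which are terminal in
their components $\{H,X'\}$ and $\{H',X\}$. No component now contains occurrences of two different
variables. The proper descendants of an occurrence are occurrences of other variables, a vertex $X$,
and $Y$, so that the false occurrences are terminal, and we delete them. In each opposite pair we may
assume by symmetry that $L'$ was false. Then $K$ is terminal, and after its deletion $K'$ has no
adjacent vertex left and can be deleted too. This leaves $B$.

For (c), no $K$ or $K'$ belongs to a set $R_B(u)$, since its only child lies in $B$ and has no
bidirected edge. These vertices can come last. All other precedences lie along the cycles
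$H,L_1,\dots,L_r,H',H$, and each of these is broken by a true occurrence.

The graph has polynomial size, and a set $B$ together with the two orders in (a) and (c) is a
certificate that can be checked in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
We index by $i$ the vertices $H,H',X,X'$ of clause $i$. Identifiability follows as above, with $Z_i$
and $K_i$ deleted first. A truncation set cannot contain $K_i$, by (b). It cannot then contain $L_i$,
since $K_i$ is not terminal while $L_i$ remains. By the previous proof it would have to contain both
$M_1$ and $M_2$, which are opposite. There is thus no truncation set.

Let $B^*=\{X_1,X_1',X_2,X_2',Z,Z',Z_1,Z_2\}$ and
\[
  B_1=B^*\cup\{L_1,M_2\},\qquad B_2=B^*\cup\{M_1,L_2\},\qquad B_{12}=B^*\cup\{L_1,L_2\}.
\]
As in the previous proof, these sets satisfy (b) and (c), and $\V$ peels to $B_1\cup\{K_1\}$, to
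$B_2\cup\{K_2\}$ and to $B_{12}\cup\{K_1,K_2\}$; a vertex $K_i$ that is not kept is deleted after
$L_i$. Put $\omega_i=Q[\{K_i,L_i\}]/Q[\{L_i\}]$. It is a positive function of $K_i,L_i,Z_i,H_i$ that
sums to one over $K_i$, so that its values lie in $(0,1]$. By Lemma~\ref{lem:peel}(iii) and (Q1),
\[
  P/Q[B_1]=\Pi_1\,\omega_1,\qquad P/Q[B_2]=\Pi_2\,\omega_2,\qquad
  P/Q[B_{12}]=\Pi_{12}\,\omega_1\omega_2,
\]
where each $\Pi$ is a product of at most $|\V|$ terms.

Fix the value of $Y$ and the intervention. For arbitrary functions $g_i$ of $K_i,L_i,Z_i,H_i$, put
\[
  F_1(g_1)=\sum\Pi_1g_1,\qquad F_2(g_2)=\sum\Pi_2g_2,\qquad F_{12}(g_1,g_2)=\sum\Pi_{12}g_1g_2 .
\]
Each summation runs over the set $U$ of the corresponding $B$, with $B$ at the values of the
intervention. By Lemma~\ref{lem:sum} the effect equals $F_1(\omega_1)$ and also $F_2(\omega_2)$. We
claim that
\begin{equation}\label{eq:robust}
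  F_{12}(g_1,\omega_2)=F_1(g_1),\qquad F_{12}(\omega_1,g_2)=F_2(g_2).
\end{equation}
The two sides of the first identity are $\sum_U(g_1/\omega_1)\,P/Q[B]$ for $B=B_{12}$ and $B=B_1$. In
both cases the order in (c) can begin with $M_1,H_1',H_1,K_1$. Call this segment $U'$. The factor
$g_1/\omega_1$ involves no vertex of $U\setminus U'$, so that Lemma~\ref{lem:sum} applies. The only
components of $B$ adjacent to $U'$ are the single vertices of $D=\{X_1,X_1',L_1\}$, and the others
cancel. Both sides therefore equal $\sum_{U'}(g_1/\omega_1)\,Q[\{Y\}\cup D\cup U']/Q[D]$. The second
identity is symmetric.

Mark the second model by tildes. Using \eqref{eq:robust} once in each model, we obtain
\[
  F_1(\omega_1)\approx\tilde F_1(\omega_1)=\tilde F_{12}(\omega_1,\tilde\omega_2)
  \approx F_{12}(\omega_1,\tilde\omega_2)=F_2(\tilde\omega_2)\approx\tilde F_2(\tilde\omega_2).
\]
Each of the three steps marked $\approx$ changes only the terms, in at most $|\Omega|$ products of
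numbers in $[0,1]$, and so changes the value by at most $|\V|\,|\Omega|\,\eta$. The two ends of the
chain are the two effects.
\end{proof}

\setlength{\bibsep}{3pt plus 1pt}
\begin{thebibliography}{99}

\bibitem[Anbalagan et~al.(2015)]{anbalagan2015}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta and H.~Wu. Large supports are required for
well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015.

\bibitem[Becsi and Hoban(2026)]{becsi2026}
P.~Becsi and M.~J. Hoban. Bounding classical and quantum correlations in Bayesian networks with
quasiprobabilities. arXiv:2606.23372, 2026.

\bibitem[Bhattacharya et~al.(2022)]{bns2022}
R.~Bhattacharya, R.~Nabi and I.~Shpitser. Semiparametric inference for causal effects in graphical
models with hidden variables. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Canonne et~al.(2015)]{canonne2015}
C.~L. Canonne, D.~Ron and R.~A. Servedio. Testing probability distributions using conditional samples.
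\emph{SIAM Journal on Computing}, 44, 2015.

\bibitem[Chakraborty et~al.(2016)]{chakraborty2016}
S.~Chakraborty, E.~Fischer, Y.~Goldhirsh and A.~Matsliah. On the power of conditional samples in
distribution testing. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Evans(2018)]{evans2018}
R.~J. Evans. Margins of discrete Bayesian networks. \emph{Annals of Statistics}, 46, 2018. Numbering as
in arXiv:1501.02103.

\bibitem[Evans and Richardson(2019)]{er2019}
R.~J. Evans and T.~S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent
variables. \emph{Bernoulli}, 25, 2019.

\bibitem[Freni et~al.(2026)]{freni2026}
F.~Freni, L.~Henckel and S.~Weichwald. Verifying formulas for interventional distributions.
arXiv:2607.13883, 2026.

\bibitem[Guo et~al.(2025)]{guo2025}
A.~Guo, L.~Liu, D.~Benkeser and R.~Nabi. Causal inference with the napkin graph. arXiv:2512.19861,
2025.

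\bibitem[Halmos(1946)]{halmos1946}
P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17, 1946.

\bibitem[Lodato et~al.(2026a)]{trajectories}
I.~Lodato, S.~Hiranandani and A.~V. Iyer. On the trajectories of the ID algorithm. arXiv:2611.25877,
2026a.

\bibitem[Lodato et~al.(2026b)]{companion}
I.~Lodato, S.~Hiranandani and A.~V. Iyer. A fast and sound algorithm to simplify summations in
interventional queries expressions. arXiv:2611.18416, 2026b.

\bibitem[Pearl(1995)]{pearl1995}
J.~Pearl. Causal diagrams for empirical research. \emph{Biometrika}, 82, 1995.

\bibitem[Robins(1986)]{robins1986}
J.~M. Robins. A new approach to causal inference in mortality studies with a sustained exposure
period. \emph{Mathematical Modelling}, 7, 1986.

\bibitem[Schulman and Srivastava(2016)]{schulman2016}
L.~J. Schulman and P.~Srivastava. Stability of causal inference. In \emph{UAI}, 2016.

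\bibitem[Shpitser and Pearl(2006)]{shpitserpearl2006}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive
semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem[Shpitser et~al.(2010)]{svr2010}
I.~Shpitser, T.~VanderWeele and J.~M. Robins. On the validity of covariate adjustment for estimating
causal effects. In \emph{UAI}, 2010.

\bibitem[Tian and Pearl(2003)]{tianpearl2003}
J.~Tian and J.~Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

\bibitem[Tikka(2026)]{tikka2026}
S.~Tikka. Necessary and sufficient graphical conditions for the napkin formula. arXiv:2612.42691, 2026.

\bibitem[Tikka and Karvanen(2017)]{tikkakarvanen2017}
S.~Tikka and J.~Karvanen. Simplifying probabilistic expressions in causal inference. \emph{Journal of
Machine Learning Research}, 18, 2017.

\end{thebibliography}
\end{document}
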